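# A Short Proof of the Local Optimality Conditions for a Class of Hidden Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Xia and Liu coupled the trust-region subproblem with a convex function of one more variable. Under a log-concavity assumption, they showed that the coupled problem has at most one local non-global minimizer, and they characterized that point by a scalar equation. We give a short, self-contained proof. Fixing one coordinate and minimizing over the others traces out an explicit curve, along which the slope of the objective has the sign of the secular function. No second-order optimality condition, determinant or third derivative is needed. The same curve shows exactly how far log-concavity can be relaxed.

*Key words:* hidden convexity; local non-global minimizer; trust-region subproblem; secular function

*MSC:* 90C26, 90C46, 90C30

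## 1. Introduction

A convex program has no local minimizers besides its global ones. A hidden convex problem can be solved through a convex reformulation, but it may have further local minimizers that the reformulation does not see. The basic example is the trust-region subproblem

$$\min_{x\in\mathbb R^n}\{\tfrac12x^THx+c^Tx:\ x^Tx\le\Delta\},\tag{TRS}$$

where $H=H^T\not\succeq0$ and $\Delta>0$. Its global minimizers were described by Gay [2], Sorensen [10], and Moré and Sorensen [7]. Martínez [6] showed in 1994 that a local non-global minimizer is unique if it exists, and Lucidi, Palagi and Roma [5] showed that its multiplier is positive. A gap between Martínez's necessary and sufficient conditions remained until Wang and Xia [12] closed it in 2020. Hsia, Sheu and Yuan [3] obtained uniqueness and a full characterization for the $p$-regularized subproblem, in which a penalty $\frac\sigma p\|x\|^p$ with $\sigma>0$ and $p>2$ replaces the constraint.

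Song, Xia and Liu [9] placed both problems in the family

$$\begin{array}{cl}\displaystyle\min_{x\in\mathbb R^n,\ y\in\mathbb R}&F(x,y):=\tfrac12x^THx+c^Tx+f_0(y)\\ \text{s.t.}&s(x,y):=ay+b-x^Tx\ge0,\end{array}\tag{P}$$

with $f_0$ convex. They found that (P) can have any finite number of local non-global minimizers. Their main result [9, Theorem 7] restores uniqueness, together with a necessary and sufficient condition, when a function $\psi$ built from the inverse of $f_0'$ is log-concave.

Their proof has four stages. Quoted results on (TRS) locate the multiplier. A determinant formula for the reduced Hessian then gives a necessary condition, and an eigenvalue continuation gives a sufficient one. Finally, a third-order expansion along a null vector of the reduced Hessian removes the gap between the two. The related work on the generalized trust-region subproblem [1, 11] also starts from second-order conditions. This suggests the following question.

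**Question 1.1.** *Can the local non-global minimizers of* (P) *be determined without analyzing the reduced Hessian?*

We show that they can. Three small perturbations locate the multiplier, and one explicit curve then reduces (P) to a function of a single variable. The only optimality condition we quote is the first-order Karush–Kuhn–Tucker (KKT) theorem.

Several ingredients are known. The identity in Lemma 1 is standard for (TRS) [7, 10], and Ai, Zhang and Yuan [1, Lemma 2.12] use such an identity along a feasible curve to exclude degenerate directions. The conclusions of Lemma 2 appear in [3, 5, 6, 9]. The last step of our proof is a variant of the convexity argument in [3, 9]. Partial minimization is also a classical device. For instance, Kontogiannis, Pagourtzis and Panageas [4] lift local minimizers from a different scalar value function, for linearly constrained models with one negative eigenvalue. Our contribution is the curve (5) and the slope formula (6), which replace the last three stages above.

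Section 2 records the identity behind global optimality. Section 3 reduces (P) to one variable, and Section 4 deduces the theorem of Song, Xia and Liu. Section 5, which that proof does not use, finds the sharp replacement for log-concavity. Section 6 concludes.

**Notations and assumptions.** We take $a\ne0$. The case $a=0$, which [9] sets aside, is treated in Remark 2. The function $f_0$ is convex and $C^1$ on $\mathbb R$, and it is $C^2$ with $f_0''>0$ on $S=\{y:ay+b>0\}$. These assumptions are weaker than those of [9, Theorem 7], where $f_0$ is $C^3$ and strongly convex on $S$.

After an orthogonal change of variables,

$$H=\operatorname{Diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\le\dots\le\lambda_n,\qquad c_1\ge0.$$

We put $\lambda_2=+\infty$ if $n=1$, and $e_1$ denotes the first unit vector. Define the open, possibly empty, intervals

$$D=\{\mu>0:\ a\mu/2\in f_0'(S)\},\qquad J=D\cap(-\lambda_2,-\lambda_1).$$

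For $\mu\in D$, the equation $f_0'(y)=a\mu/2$ has exactly one real solution $y(\mu)$. This solution lies in $S$ and is $C^1$ in $\mu$, and

$$\psi(\mu):=ay(\mu)+b>0,\qquad\psi'(\mu)=\frac{a^2}{2f_0''(y(\mu))}>0.$$

For $\mu\in J$, define

$$x_i(\mu)=-\frac{c_i}{\lambda_i+\mu},\qquad\varphi(\mu)=\sum_{i=1}^nx_i(\mu)^2,\qquad\phi(\mu)=\varphi(\mu)-\psi(\mu).$$

We call $\phi$ the secular function. In [9, Theorem 7], $\ln\psi$ is defined on all of $(\max\{0,-\lambda_2\},-\lambda_1)$, so there $J$ is this whole interval.

## 2. Global Optimality Condition

Write $L_\mu=F-\frac\mu2s$ for the Lagrangian. Since $\partial s/\partial y=a\neq0$, the KKT theorem provides, at every local minimizer $(x^*,y^*)$ of (P), a multiplier $\mu^*\ge0$ with

$$(H+\mu^*I)x^*+c=0,\qquad f_0'(y^*)=\frac{a\mu^*}2,\tag{1}$$

$$\mu^*s(x^*,y^*)=0.\tag{2}$$

**Lemma 1.** *Let $(x^*,y^*)$ be feasible and satisfy* (1)–(2) *with $\mu^*\ge0$. Then, for all $(x,y)$,*

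$$F(x,y)-F(x^*,y^*)=\frac12\sum_{i=1}^n(\lambda_i+\mu^*)(x_i-x_i^*)^2+R(y)+\frac{\mu^*}2s(x,y),\tag{3}$$

*where $R(y)=f_0(y)-f_0(y^*)-f_0'(y^*)(y-y^*)$. In particular, $(x^*,y^*)$ is a global minimizer if $\lambda_1+\mu^*\ge0$.*

*Proof.* By (1), the first two terms on the right add up to $L_{\mu^*}(x,y)-L_{\mu^*}(x^*,y^*)$. By (2), $L_{\mu^*}(x^*,y^*)=F(x^*,y^*)$. This gives (3). The last claim follows because $R\ge0$ by convexity. ∎

## 3. Local Non-Global Optimality Conditions: General Case

Log-concavity is not assumed in this section. We first locate the multiplier.

**Lemma 2.** *If $(x^*,y^*)$ is a local non-global minimizer of* (P), *then $c_1>0$ and $(x^*,y^*)=(x(\mu^*),y(\mu^*))$ for a root $\mu^*\in J$ of $\phi$.*

*Proof.* Let $\mu^*$ be the multiplier. Lemma 1 gives $\lambda_1+\mu^*<0$. We exclude three cases in turn, each by an arbitrarily small feasible move that makes (3) negative.

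- Suppose $x_1^*=0$. The move to $(x^*+\varepsilon e_1,\ y^*+\varepsilon^2/a)$ preserves $s$, and (3) equals $\frac12(\lambda_1+\mu^*)\varepsilon^2+o(\varepsilon^2)<0$. Hence $x_1^*\ne0$.
- Suppose $\mu^*=0$. Move $x_1$ slightly towards $0$. This increases $s$, and (3) equals $\frac12\lambda_1(x_1-x_1^*)^2<0$.
- Suppose $\lambda_2+\mu^*\le0$. Rotate $(x_1,x_2)$ slightly so that $|x_1|$ decreases. This preserves $s$, and (3) is at most $\frac12(\lambda_1+\mu^*)(x_1-x_1^*)^2<0$.

So $\max\{0,-\lambda_2\}<\mu^*<-\lambda_1$, and (2) gives $ay^*+b=\|x^*\|^2>0$. Together with (1), this shows that $\mu^*\in J$, that $(x^*,y^*)=(x(\mu^*),y(\mu^*))$, and that $\phi(\mu^*)=0$. Finally, $c_1=-(\lambda_1+\mu^*)x_1^*\ne0$. ∎

The point $(x(\mu),y(\mu))$ satisfies $s=0$ only at the roots of $\phi$. The idea is to change its first coordinate so that it stays on the surface $s=0$ as $\mu$ varies. Let

$$\rho(\mu)=\psi(\mu)-\sum_{i\ge2}\frac{c_i^2}{(\lambda_i+\mu)^2}=x_1(\mu)^2-\phi(\mu),\qquad\mu\in J.\tag{4}$$

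Since $\lambda_i+\mu>0$ for $i\ge2$, we have $\rho'\ge\psi'>0$. Hence $K=\{\mu\in J:\rho(\mu)>0\}$ is an open interval, on which $t=\sqrt\rho$ satisfies $t'>0$. For $\mu\in K$, define

$$z(\mu)=\big(t(\mu),x_2(\mu),\dots,x_n(\mu),y(\mu)\big),\qquad v(\mu)=F(z(\mu)).\tag{5}$$

By construction, $s(z(\mu))=0$. If $c_1>0$, then $x_1(\mu)>0$ on $J$. In that case (4) shows that every root $\mu^*$ of $\phi$ lies in $K$ and satisfies $z(\mu^*)=(x(\mu^*),y(\mu^*))$.

**Theorem 1.** *Let $c_1>0$.*

(a) *On $K$, the derivative $v'$ has the same sign as $\phi$.*

(b) *The local non-global minimizers of* (P) *are exactly the points $z(\mu^*)$ for which $\mu^*\in K$ is a local minimizer of $v$.*

*Proof.* Both parts rest on one fact: at $z(\mu)$, the partial derivatives of $L_\mu$ in $x_2,\dots,x_n,y$ vanish.

(a) Since $s$ vanishes along the curve, $v'(\mu)=\nabla L_\mu(z(\mu))^Tz'(\mu)$. Only the first coordinate contributes. Using $c_1=|\lambda_1+\mu|\,x_1(\mu)$ and $x_1(\mu)^2-t(\mu)^2=\phi(\mu)$, we obtain

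$$v'(\mu)=\big((\lambda_1+\mu)t(\mu)+c_1\big)\,t'(\mu)=\frac{|\lambda_1+\mu|\,t'(\mu)}{x_1(\mu)+t(\mu)}\;\phi(\mu).\tag{6}$$

The fraction is positive.

(b) By Lemma 2, a local non-global minimizer equals $z(\mu^*)$ for some $\mu^*\in K$. The curve $z$ is continuous and feasible, so $\mu^*$ is a local minimizer of $v$.

Conversely, let $\mu^*$ be a local minimizer of $v$, and let $(x,y)$ be feasible and close to $z(\mu^*)$. Since $t'>0$, we can write $x_1=t(\mu)$ with $\mu\in K$ close to $\mu^*$. With $x_1$ fixed at this value, $L_\mu$ is convex in $(x_2,\dots,x_n,y)$ and stationary at $z(\mu)$. Therefore

$$F(x,y)\ \ge\ L_\mu(x,y)\ \ge\ L_\mu(z(\mu))\ =\ v(\mu)\ \ge\ v(\mu^*),$$

so $z(\mu^*)$ is a local minimizer. It is not global, because reversing the sign of its first coordinate preserves $s$ and lowers $F$ by $2c_1t(\mu^*)>0$. ∎

As an illustration, we recover the fact that any finite number of local non-global minimizers can occur. As in [9, Example 2], we prescribe $\psi$ first.

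**Example 1** (exactly $d$ local non-global minimizers)**.** Let $d\ge1$, $n=1$, $H=-2$, $c=a=1$ and $b=0$. Set

$$\psi(\mu)=\frac1{(2-\mu)^2}+\frac{\cos((2d-1)\pi\mu)}{8\pi d},\qquad0\le\mu\le1,$$

and extend $\psi$ to $\mathbb R$ by its tangent lines at $0$ and $1$. Then $\psi'$ is continuous, bounded, and at least $\frac14-\frac{2d-1}{8d}>0$. So $f_0'=\frac12\psi^{-1}$ defines a strongly convex $C^2$ function, and $J=(0,2)$.

On $(0,1]$, the function $\phi$ is the negative of the cosine term. Its roots there are simple, and exactly $d$ of them have positive slope. On $[1,2)$, it is convex with $\phi(1)>0$ and $\phi'(1)=0$, so it has no root. By Theorem 1, there are exactly $d$ local non-global minimizers.

## 4. Local Non-Global Optimality Conditions: Log-Concave Case

We now prove the theorem of Song, Xia and Liu.

**Theorem 2** ([9, Theorem 7])**.** *Suppose that $\psi$ is log-concave on $J$.*

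(i) *Problem* (P) *has at most one local non-global minimizer.*

(ii) *A point $(x^*,y^*)$ is a local non-global minimizer of* (P) *if and only if it satisfies* (1) *for some $\mu^*\in J$ with $\phi(\mu^*)=0$ and $\phi'(\mu^*)>0$.*

*Proof.* If $c_1=0$, there is no local non-global minimizer by Lemma 2, and $\phi'=-\rho'\le0$ by (4). Both claims then hold. So let $c_1>0$, and consider

$$h(\mu):=\frac{\phi(\mu)}{\psi(\mu)}=\sum_{i=1}^nc_i^2\exp\big(-2\ln|\lambda_i+\mu|-\ln\psi(\mu)\big)-1.$$

Each exponent is strictly convex on $J$, so $h$ is strictly convex. By Theorem 1, it remains to decide which roots $\mu^*$ of $\phi$ are local minimizers of $v$. At a root, $h'(\mu^*)$ has the sign of $\phi'(\mu^*)$, and strict convexity gives

$$h(\mu)>h'(\mu^*)(\mu-\mu^*)\qquad\text{for all }\mu\in J\setminus\{\mu^*\}.\tag{7}$$

If $\phi'(\mu^*)\le0$, then (7) gives $\phi>0$ to the left of $\mu^*$. So $v$ is strictly increasing just left of $\mu^*$, and $\mu^*$ is not a local minimizer.

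If $\phi'(\mu^*)>0$, then $v'$ changes from negative to positive at $\mu^*$, so $\mu^*$ is a local minimizer. This proves (ii). In this case (7) also gives $\phi>0$ to the right of $\mu^*$. Thus $\mu^*$ is the largest root of $\phi$ in $J$, which proves (i). ∎

**Remark 1** (second-order sufficiency)**.** The minimizer in Theorem 2 satisfies the standard second-order sufficient condition, and so it is strict. To see this, let $G=\operatorname{Diag}(H+\mu^*I,\ f_0''(y^*))$, let $g=(x^*,-a/2)$ be the normal of the constraint, and let $w=G^{-1}g$. Then

$$w^TGw=g^Tw=\sum_{i=1}^n\frac{c_i^2}{(\lambda_i+\mu^*)^3}+\frac{a^2}{4f_0''(y^*)}=-\tfrac12\phi'(\mu^*)<0.$$

Suppose that $\xi\neq0$ satisfies $g^T\xi=0$ and $\xi^TG\xi\le0$. Then $w^TG\xi=0$, so $w$ and $\xi$ span a plane on which $G$ is negative semidefinite. This plane contains a nonzero vector with first coordinate $0$. But $G$ is positive definite on such vectors, a contradiction.

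**Remark 2** (the case $a=0$)**.** If $a=0$ and $b>0$, the variable $y$ decouples and leaves (TRS) with $\Delta=b$. Delete $y$, and put $\psi\equiv b$, $m=\max\{0,-\lambda_2\}$ and $J=(m,-\lambda_1)$. The KKT theorem applies because $\nabla s\ne0$ wherever $s=0$. The proof of Theorem 2 then needs two adjustments.

First, replace the first move in Lemma 2 by $\sqrt{1-\varepsilon^2/b}\;x^*+\varepsilon e_1$. It multiplies $s$ by $1-\varepsilon^2/b$, and (3) equals $\frac12(\lambda_1+\mu^*)\varepsilon^2+O(\varepsilon^4)<0$.

Second, we still have $\rho'\ge0$, and $\rho'>0$ unless $c_i=0$ for all $i\ge2$. In that remaining case, with $c_1>0$, we have $\phi'>0$ on $J$. So there is at most one root $\mu^*$, and $x(\mu^*)=\sqrt b\,e_1$. On the ball, the objective is at least

$$\tfrac12\lambda_1x_1^2+c_1x_1-\tfrac m2(b-x_1^2),$$

with equality at $\sqrt b\,e_1$. This bound has slope $(m-\mu^*)\sqrt b<0$ at $x_1=\sqrt b$, so $\sqrt b\,e_1$ is a local minimizer. It is not global, since $-\sqrt b\,e_1$ has a smaller value.

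The argument therefore also proves the uniqueness theorem of Martínez [6] and the characterization of Wang and Xia [12] for (TRS).

## 5. Local Non-Global Optimality Conditions: Beyond the Log-Concave Case

Put $u=1/\sqrt\psi$. If $\psi$ is log-concave, then $u=\exp(-\frac12\ln\psi)$ is strictly convex, because the exponent is convex and strictly decreasing. The converse fails, as $\psi(\mu)=e^{(\mu+1)^2}$ on $(0,\infty)$ shows. When $D$ is unbounded, the weaker property is exactly what guarantees uniqueness for all $n$, $H$ and $c$.

**Theorem 3.**

(a) *If $u$ is strictly convex on $J$, then both conclusions of Theorem 2 hold.*

(b) *Suppose that $D$ is unbounded, as it is when $f_0$ is strongly convex on $S$. If $u$ is not strictly convex on $D$, then some instance of* (P) *with $n=1$ and the same $f_0,a,b$ has at least two local non-global minimizers.*

*Proof.* (a) As before, we may assume $c_1>0$. We use the concavity of $\varphi^{-1/2}$, which is familiar from Newton's method for secular equations [7, 8]. By the Cauchy–Schwarz inequality,

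$$3(\varphi')^2=12\Big(\sum_i\frac{c_i^2}{(\lambda_i+\mu)^3}\Big)^2\le12\sum_i\frac{c_i^2}{(\lambda_i+\mu)^2}\sum_i\frac{c_i^2}{(\lambda_i+\mu)^4}=2\varphi\varphi''.$$

Hence $(\varphi^{-1/2})''=\frac14\varphi^{-5/2}\big(3(\varphi')^2-2\varphi\varphi''\big)\le0$ on $J$. It follows that

$$h:=u-\varphi^{-1/2}=\frac{\phi}{\sqrt{\varphi\psi}\,(\sqrt\varphi+\sqrt\psi)}$$

is strictly convex and equals $\phi$ times a positive $C^1$ function. The proof of Theorem 2 uses no other property of $h$.

(b) Let $\ell$ be a strictly decreasing affine function that is positive somewhere on $D$. Since $D$ is a half-line, we can write $\ell(\mu)=-(\lambda_1+\mu)/c_1$ with $c_1>0$ and $-\lambda_1\in D$. For the instance $n=1$, $H=\lambda_1$, $c=c_1$, we have $K=J=\{\mu\in D:\ell(\mu)>0\}$ and $\varphi^{-1/2}=\ell$. So $v'$ has the sign of $u-\ell$. We now choose $\ell$, using that $u$ is positive and strictly decreasing.

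If $u$ is convex but not strictly convex, it agrees with such an $\ell$ on an open interval. There $v$ is constant, so every point of that interval is a local minimizer of $v$.

If $u$ is not convex, its graph passes strictly above one of its chords. Raising that chord slightly gives an $\ell$ for which $u-\ell$ has signs $-,+,-$ at three increasing points. These points lie in $J$, because $\ell>u>0$ at the last one. Moreover, $u-\ell>0$ near the right endpoint $-\lambda_1$ of $J$. So $v'$ takes the signs $-,+,-,+$ in this order, and $v$ has at least two local minimizers.

In both cases the claim follows from Theorem 1(b), since $z$ is injective. ∎

## 6. Conclusion

The local non-global minimizers of (P) are the local minimizers of the objective along one explicit curve, and the secular function gives the sign of the slope on that curve. The theorem of Song, Xia and Liu then follows from the tangent inequality for a strictly convex function. The same reduction identifies strict convexity of $1/\sqrt\psi$ as the sharp hypothesis.

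With several convex constraints on a vector $y$, as in the general model of [9], the function $\psi$ need not be differentiable. It would be interesting to know whether a one-sided version of (6) characterizes local optimality there.
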